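# Tuning information limits every decoder of a Gaussian population code

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy with which a circuit reads out a neural population depends on how well its synapses match the tuning of individual neurons. Hendler, Segev and Shamir found that strong coarse-tuning of the synapses saturates the signal-to-noise ratio ($SNR$) of two linear decoders, and argued that further processing does not help. This leaves two questions. How much better can any decoder do? What resource sets the limit? We answer both for single-trial binary discrimination with Gaussian noise and Gaussian heterogeneity. If a circuit holds $I$ nats about the tuning, its mean $SNR$ obeys a water-filling bound, whatever its architecture and weight distribution. For $N$ uniformly correlated neurons the bound on the squared mean is $S_0^2+N\lambda(1-e^{-2I/N})$, where $S_0$ is the naïve $SNR$ and $\lambda$ is the contribution of one fine-tuned neuron. A single linear neuron attains it within a factor $1-2/N$. Saturation therefore reflects a shortage of information, which added neurons can supply. For coarse-tuning magnitude $\kappa<1$, logarithmically many strongly coarse-tuned linear layers restore $SNR^2\propto N$, although a fixed fraction of realizations is inverted. Under Gaussian representational drift we find the best steady state at each learning bandwidth, and show that learning from reward alone always saturates. Finally, for independent non-Gaussian selectivities, the naïve decoder is the best untuned decoder in large populations exactly when their distribution is symmetric.

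## I. Introduction

Shared noise limits the accuracy of a population average [2]. A readout can escape this limit by exploiting the differences between neurons, provided that its weights reflect those differences [3]. This is demanding, because synapses fluctuate [4] and neuronal tuning drifts [5].

Hendler, Segev and Shamir [1] quantified the cost by adding quenched Gaussian noise to the weights of a naïve and an optimal linear decoder. They found linear, sublinear and saturating growth of $SNR^2$ with population size, depending on the scaling of this noise. After examining one feedforward and one recurrent extension, they concluded that saturation persists and that robust readout is confined to the naïve direction. They left the interplay with learning open. An analysis of particular decoders, however, does not exclude a better one.

Information theory suggests how to treat all decoders at once. For linear readouts, a bound follows from the Gaussian rate-distortion function [6], since such readouts use only the posterior mean of the tuning. Nonlinear decoders can use the whole posterior. Mutual-information bounds from learning theory [7] apply to them, but are loose when the naïve signal is present or the information is extensive. The closest converse results concern tests of correlation from a compressed data set [8–10]. These bound errors averaged over the data, usually through their exponents. The measure used in Ref. [1] is different: it is the $SNR$ of each frozen realization, averaged afterwards.

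Here we determine the optimum of that measure over all decoders, at finite $N$ and for arbitrary covariances, up to the contribution of one mode. The proof combines the Lipschitz property used in randomized smoothing [11] with Talagrand's transport inequality [12], applied to a rescaled Gaussian in the spirit of its dimensional refinement [13]. Transport inequalities were also used for correlation testing in Ref. [8]. We first define the model and state the bound. We then apply it to coarse-tuning, feedforward processing and learning. Last, we show that it can fail for non-Gaussian heterogeneity. The proofs are in the appendices.

## II. Statistical model of the neural response

**Table I.** Main symbols.

| Symbol | Meaning |
|---|---|
| $a,\ c$ | Response variance and correlation coefficient |
| $\mathbf g$ | Vector of response selectivities |
| $\mu_g,\ \sigma_g^2$ | Quenched mean and variance of $g_i$ |
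| $\Theta$ | Frozen state of the decoding circuit |
| $I$ | Tuning information, in nats |
| $S_0$ | Mean $SNR$ of the naïve decoder |
| $\lambda$ | $SNR^2$ per fine-tuned neuron |
| $\kappa,\ \gamma$ | Magnitude and scaling of coarse-tuning |
| $\epsilon,\ R$ | Drift rate and learning bandwidth |

A population of $N\ge2$ neurons responds to a target and a distractor, presented in random order $y=\pm1$. As in Ref. [1], the decoder receives the difference between the two responses,

$$\mathbf x\sim\mathcal N(y\,\mathbf g,\ 2\mathbf C).\tag{1}$$

The selectivity vector $\mathbf g$ is drawn once and then frozen. In the *general Gaussian model*, $\mathbf C$ is any positive definite matrix and $\mathbf g$ has any nondegenerate Gaussian distribution. The *uniform model*, simulated in Ref. [1], is the special case

$$C_{ij}=a\big((1-c)\delta_{ij}+c\big),\qquad g_i\overset{\rm iid}{\sim}\mathcal N(\mu_g,\sigma_g^2),\qquad 0<c<1.\tag{2}$$

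It is convenient to whiten the noise. Let $\mathbf v=(2\mathbf C)^{-1/2}\mathbf g$, with mean $\mathbf m$ and covariance $\Lambda$. The eigenvalues of $\Lambda$ are $\lambda_1\ge\dots\ge\lambda_N>0$. In the uniform model,

$$|\mathbf m|^2=S_0^2\equiv\frac{N\mu_g^2}{2a[1+(N-1)c]}\le\frac{\mu_g^2}{2ac},\qquad \lambda_1=\dots=\lambda_{N-1}=\lambda\equiv\frac{\sigma_g^2}{2a(1-c)}.\tag{3}$$

We take $\mu_g\ge0$ in this model, so that $S_0$ is the mean $SNR$ of the naïve decoder, which weights all neurons equally.

## III. The readout model

A *circuit* is a random variable $\Theta$, with values in a standard Borel space, together with a measurable decision rule. The variable $\Theta$ describes everything that is frozen during a trial, including weights, wiring and thresholds. It may depend on $\mathbf g$ in any way, and $(\Theta,\mathbf g)$ is independent of the order and noise of the trial being decoded. On input $\mathbf x$, the circuit answers $y=+1$ with probability $\pi_\Theta(\mathbf x)$. This covers nonlinear, deep, recurrent and stochastic networks of any size.

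Let $P_{\rm err}$ be the error probability for given $(\Theta,\mathbf g)$. Let $\Phi$ be the standard normal distribution function and $Q=1-\Phi$. We define the $SNR$ by Eq. (8) of Ref. [1],

$$P_{\rm err}=Q(SNR).\tag{4}$$

For a linear readout this gives $SNR=\mathbf w\cdot\mathbf g/\sqrt{2\mathbf w^\top\mathbf C\mathbf w}$. Double brackets $\ll\cdot\gg$ denote the average over $(\Theta,\mathbf g)$.

The *tuning information* of the circuit is the mutual information $I(\Theta;\mathbf g)$. Knowledge of the ensemble, such as the values of $\mu_g$ and $c$, costs nothing. The naïve decoder has zero tuning information.

## IV. Readout performance

### A. General covariances

For $0\le I<\infty$, define the level $\vartheta\in(0,\lambda_1]$ and the quantity $\mathcal S\ge0$ by

$$\frac12\sum_{k:\lambda_k>\vartheta}\ln\frac{\lambda_k}{\vartheta}=I,\qquad \mathcal S^2=|\mathbf m|^2+\sum_{k:\lambda_k>\vartheta}(\lambda_k-\vartheta).\tag{5}$$

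**Theorem 1.** *In the general Gaussian model, every circuit with tuning information at most $I$ satisfies*

$$\ll SNR\gg^2\ \le\ \mathcal S^2,\tag{6}$$

$$\ll SNR^2\gg\ \le\ (\mathcal S+\sqrt\vartheta)^2,\qquad \ll P_{\rm err}\gg\ \ge\ Q(\mathcal S+\sqrt\vartheta).\tag{7}$$

*Conversely, a single linear neuron with Gaussian weight noise and tuning information $I$ achieves*

$$\ll SNR\gg\ \ge\ \sqrt{\mathcal S^2-(\lambda_1-\vartheta)}.\tag{8}$$

The proofs are in Appendices A and B. The idea behind Eq. (6) is that every decoder has zero mean $SNR$ on a centered Gaussian selectivity vector about which it knows nothing. A circuit with little information can be coupled to such a vector, at a root-mean-square distance of at most $\mathcal S$ from the true one. No decoder's $SNR$ changes by more than that distance.

Equations (6) and (8) differ by the contribution of one mode. At fixed tuning information, this is all that nonlinearity, depth and recurrence can add.

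### B. Uniform correlations

Let $SNR_*(I)$ be the supremum of $\ll SNR\gg$ over circuits with tuning information at most $I$. In the uniform model (Appendix B),

$$S_0^2+(N-2)\lambda\big(1-e^{-2I/N}\big)\ \le\ SNR_*^2(I)\ \le\ S_0^2+N\lambda\big(1-e^{-2I/N}\big).\tag{9}$$

At $I=0$ the naïve decoder is exactly optimal among all decoders. For $I\ll N$ the gain over it is approximately $2\lambda I$. One bit of tuning information is thus worth $2\ln2\approx1.39$ fine-tuned neurons. The fine-tuned performance is approached once $I$ exceeds a few nats per neuron.

## V. Impact of coarse-tuning on readout performance

From here on we use the uniform covariance. A coarse-tuned neuron with $N$ inputs has weights [1, Eq. (17)]

$$\tilde{\mathbf w}=\frac{\mathbf w}{\sqrt N\,|\mathbf w|}+\boldsymbol\xi,\qquad \xi_i\overset{\rm iid}{\sim}\mathcal N(0,\kappa^2N^{\gamma-1}).\tag{10}$$

The weak, moderate and strong regimes are $\gamma=-1$, $-1<\gamma<0$ and $\gamma=0$. We regard Eq. (10) as a communication channel from the tuning to the circuit.

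**Corollary 1.** *In the uniform model, suppose that a circuit depends on $\mathbf g$ only through the weights of $M$ neurons that obey Eq. (10) with independent noise. Their structured weights $\mathbf w$ may be any functions of $\mathbf g$, and the rest of the circuit may be noiseless. Then*

$$\ll SNR\gg^2\ \le\ S_0^2+\lambda\min\Big\{N,\ \frac{M}{\kappa^2N^\gamma}\Big\}.\tag{11}$$

*For $M=1$,*

$$\ll SNR\gg^2\ \le\ S_0^2+\frac{\sigma_g^2}{2a(1-c)\,(1/N+\kappa^2N^\gamma)}.\tag{12}$$

For its coarse-tuned optimal decoder, Ref. [1] obtained the approximation

$$\ll SNR\gg^2\ \approx\ \frac{\sigma_g^2}{2a\,[(1-c)/N+\kappa^2N^\gamma]}.\tag{13}$$

Comparing Eqs. (12) and (13) shows how far that result can be improved with the same tuned synapses. One can add the naïve term and gain at most a factor $1/(1-c)$. This holds in all three regimes, for every choice of structured weights and every subsequent computation.

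## VI. Further processing and learning

### A. Feedforward network

Equation (11) leaves room for improvement when many neurons are tuned. It is not obvious that this room can be used, because the neurons that pool them are coarse-tuned too.

Consider a first layer of $M$ linear neurons, each with structured weights $\mathbf g-\bar g\mathbf 1$, where $\bar g$ is the population average. Follow it with $L$ layers of $M$ linear neurons and one decision neuron, all with uniform structured weights. Consecutive layers are fully connected. Every neuron obeys Eq. (10) with $\gamma=0$ and with $N$ replaced by its own number of inputs.

**Theorem 2.** *In the uniform model, fix $0<\kappa<1$. Let $M\le N$, $M\to\infty$ and $L=\lceil\ln M/\ln(1/\kappa)\rceil$. Then*

$$\ll SNR\gg\ \ge\ (1-o(1))\,\frac{(1-2p_\kappa)\,\sigma_g}{\sqrt{2a\Big[\dfrac{1-c}{N}+\dfrac{\kappa^2}{(1-\kappa^2)M}\Big]}},\qquad p_\kappa=Q\Big(\frac{\sqrt{1-\kappa^2}}{\kappa}\Big).\tag{14}$$

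*The fraction of realizations with negative $SNR$ tends to $p_\kappa<1/2$.*

The proof is in Appendix C. The bound (11) therefore has the correct order in $M$, even when every synapse is strongly coarse-tuned. Taking $M=N$ gives $\ll SNR\gg^2\propto N$. The conclusion of Ref. [1] that feedforward layers cannot remove saturation thus does not extend to linear hidden units with $\kappa<1$.

Each layer preserves the uniform mode and multiplies the noise power in the other modes by $\kappa^2$. The condition $\kappa<1$ is the familiar one for a rank-one term to stand out from a random matrix [14]. The inverted realizations keep the *averaged error* from vanishing, but they are rare for small $\kappa$. For example, $p_{0.3}\approx7\times10^{-4}$.

### B. Learning under representational drift

We now let the tuning drift between trials in a stationary manner,

$$\mathbf g_{t+1}-\mu_g\mathbf 1=\sqrt{1-\epsilon}\,(\mathbf g_t-\mu_g\mathbf 1)+\sqrt\epsilon\,\sigma_g\boldsymbol\zeta_t,\qquad0<\epsilon<1.\tag{15}$$

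Here $\boldsymbol\zeta_t$ is a fresh standard Gaussian vector. After trial $t$ the circuit receives a learning signal $f_t$. Its next state $\Theta_{t+1}$ is any function of $t$, $\Theta_t$, $f_t$ and independent noise, which may include synaptic volatility. The initial tuning information is finite. The *learning bandwidth* is at most $R$ if $I(f_t;\mathbf g_t\mid\Theta_t)\le R$ for all $t$.

**Theorem 3.** *Consider the uniform model with the drift (15).*

*(a) Every learning process with bandwidth at most $R>0$ satisfies*

$$\limsup_{t\to\infty}\ll SNR_t\gg^2\ \le\ S_0^2+\frac{\lambda}{1/N+K},\qquad K=\frac{\epsilon}{(1-\epsilon)\,N\,(1-e^{-2R/N})}.\tag{16}$$

*A linear rule with no additional volatility attains this bound within a factor $1-2/N$.*

*(b) Suppose that $f_t$ contains only the true order and the circuit's decision. Then Eq. (16) holds with $R=\ln2$. Moreover, every limit point $p$ of the time-averaged error probability satisfies*

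$$p\ \ge\ (1-o(1))\,\epsilon/\lambda\qquad(\epsilon\to0),\tag{17}$$

*uniformly in $N$, the circuit and the rule.*

The proof is in Appendix D. The information recursion behind part (a) is that of sequential rate-distortion theory [15]. Theorem 1 converts it into a limit on every decoder.

Equation (16) has the form of Eq. (12), with $K$ in place of $\kappa^2N^\gamma$. At fixed drift rate, a bandwidth proportional to $N^{-\gamma}$ gives coarse-tuning exponent $\gamma$, for $-1\le\gamma\le0$. The three regimes of Ref. [1] thus correspond to bounded, subextensive and extensive bandwidth.

Part (b) includes rules that keep or discard random synaptic changes according to reward. Such rules are known to learn slowly in linear networks [16]. Under drift, no architecture frees them from saturation. By contrast, a rule that sees the individual responses obtains $\ll SNR\gg^2\propto N$ from the preceding labeled trial alone (Appendix D).

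## VII. Non-Gaussian heterogeneity

The rate-distortion argument for linear readouts might suggest that an untuned circuit can use only the mean selectivity. This is false in general.

**Theorem 4.** *Let $\mathbf C$ be uniform, and let the $g_i$ be i.i.d. with a fixed distribution of mean $\mu_g$ and finite variance.*

*(a) If $g_i-\mu_g$ is symmetric, every circuit with zero tuning information has $\ll SNR\gg\ \le S_0$, for every $N$.*

*(b) Otherwise, there is an $\omega>0$ with $b\equiv\ll\sin\omega(g_i-\mu_g)\gg\ \ne0$. The untuned decoder*

$$\hat y={\rm sign}\Big[b\sum_i\sin\omega(x_i-\bar x)\Big]\tag{18}$$

*then satisfies*

$$\liminf_{N\to\infty}\frac{\ll SNR\gg}{\sqrt N}\ \ge\ \frac{|b|\,e^{-a(1-c)\omega^2}}{\omega\sqrt{2a(1-c)}}>0.\tag{19}$$

The proof is in Appendix E. Subtracting the population average $\bar x$ removes the shared noise, and the nonlinearity detects the direction of the asymmetry. Nonlinear readouts have previously been used to extract stimulus-dependent covariances [17]. Here the covariance is fixed, and the signal lies in the distribution of tuning across neurons.

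Such asymmetry arises, for example, when only a minority of neurons is selective. The decoder (18) treats all neurons alike, so it is unaffected by any drift that preserves the distribution of $\mathbf g$. We do not claim that it tolerates strong coarse-tuning of its own weights.

## VIII. Discussion

We asked how far the coarse-tuning limits of Ref. [1] can be improved by changing the decoder. For Gaussian heterogeneity, the optimal mean $SNR$ is set by the tuning information, and one linear neuron essentially achieves it. In the uniform model, bounded information forces saturation in every architecture. Extra layers can still help substantially, by collecting information that is spread over many imprecise neurons.

The results also delimit the proposal that robust readout is confined to the naïve direction. For untuned circuits and independent, symmetric heterogeneity, the proposal holds against all nonlinear competitors. Any asymmetry overturns it in large populations. The third and higher odd moments of measured selectivities are therefore relevant to whether synaptic tuning is needed at all.

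Several restrictions remain. We assumed Gaussian noise with a stimulus-independent covariance, and decisions based on the response difference in one trial. Whatever a circuit retains from earlier trials counts toward its tuning information. The bounds on the mean $SNR$ are matched by constructions, but we have not shown that the error bounds in Eqs. (7) and (17) are attained. Theorem 2 does not address $\kappa\ge1$ or the binary hidden units of Ref. [1].

## Appendix A: Upper bound for an arbitrary decoder

Write $\mathbb E$ for expectation and $\rm KL$ for relative entropy. We use two standard facts about $\nu=\mathcal N(\mathbf m,D)$ when all eigenvalues of $D$ are at most $\vartheta$.

- *Talagrand's inequality* [12]: any law $\mu$ can be coupled with $\nu$ so that the mean squared distance is at most $2\vartheta\,{\rm KL}(\mu\|\nu)$.
- *The Poincaré inequality* [18]: a 1-Lipschitz function has variance at most $\vartheta$ under $\nu$.

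Both follow from the case $D={\rm Id}$ by a linear change of variables.

**Step 1: the $SNR$ is odd and 1-Lipschitz.** Regard $\pi_\theta$ as a function of the whitened input $y\mathbf v+\mathbf Z$, where $\mathbf Z$ is standard Gaussian. Put

$$q_\theta(\mathbf X)=\tfrac12\big[\pi_\theta(\mathbf X)+1-\pi_\theta(-\mathbf X)\big].$$

Averaging over the two orders and using the symmetry of $\mathbf Z$ gives

$$SNR=F_\Theta(\mathbf v),\qquad F_\theta(\mathbf v)=\Phi^{-1}\big(\mathbb E\,q_\theta(\mathbf v+\mathbf Z)\big).$$

Since $q_\theta(-\mathbf X)=1-q_\theta(\mathbf X)$, the function $F_\theta$ is finite and odd.

By the Neyman–Pearson lemma, a $[0,1]$-valued test with mean $\Phi(r)$ under $\mathcal N(\mathbf v,{\rm Id})$ has mean at most $\Phi(r+|\mathbf v'-\mathbf v|)$ under $\mathcal N(\mathbf v',{\rm Id})$. Hence

$$|F_\theta(\mathbf v)-F_\theta(\mathbf v')|\le|\mathbf v-\mathbf v'|.\tag{A1}$$

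**Step 2: coupling to an independent vector.** Let $D$ have the eigenvectors of $\Lambda$ and eigenvalues $d_k=\min(\lambda_k,\vartheta)$. Set $\nu=\mathcal N(\mathbf m,D)$, and let $\mu_\theta$ be the law of $\mathbf v$ given $\Theta=\theta$. The chain rule gives

$$\mathbb E\,{\rm KL}(\mu_\Theta\|\nu)=I(\Theta;\mathbf v)+\frac12\sum_k\Big(\frac{\lambda_k}{d_k}-1-\ln\frac{\lambda_k}{d_k}\Big).$$

We have $I(\Theta;\mathbf v)\le I=\frac12\sum_k\ln(\lambda_k/d_k)$, so the logarithms cancel and

$$2\vartheta\,\mathbb E\,{\rm KL}(\mu_\Theta\|\nu)\le\sum_{k:\lambda_k>\vartheta}(\lambda_k-\vartheta).$$

For each $\theta$, couple $\mathbf v\sim\mu_\theta$ optimally with $\mathbf m+\mathbf u\sim\nu$. These couplings can be chosen measurably in $\theta$ [19, Corollary 5.22]. The conditional law of $\mathbf u$ is always $\mathcal N(0,D)$, so $\mathbf u$ is independent of $\Theta$. The vector $\mathbf v-\mathbf m-\mathbf u$ has mean zero, and Talagrand's inequality yields

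$$\mathbb E|\mathbf v-\mathbf u|^2=|\mathbf m|^2+\mathbb E|\mathbf v-\mathbf m-\mathbf u|^2\le\mathcal S^2.\tag{A2}$$

**Step 3: conclusion.** Oddness and independence give $\mathbb E F_\Theta(\mathbf u)=0$. Applying the Poincaré inequality for each $\theta$ gives $\mathbb E F_\Theta(\mathbf u)^2\le\vartheta$. By Eqs. (A1) and (A2),

$$\mathbb E\,[F_\Theta(\mathbf v)-F_\Theta(\mathbf u)]^2\le\mathcal S^2.$$

The Cauchy–Schwarz inequality now gives Eq. (6), and the triangle inequality in $L^2$ gives the first part of Eq. (7). Finally, $Q$ is decreasing, and it is convex on $[0,\infty)$. Therefore

$$\mathbb E\,Q(SNR)\ge\mathbb E\,Q(|SNR|)\ge Q(\mathbb E|SNR|)\ge Q(\mathcal S+\sqrt\vartheta).\qquad\blacksquare$$

## Appendix B: The attaining readout and coarse-tuning

**Attainment.** Suppose that $\hat{\mathbf v}=\mathbb E[\mathbf v\mid\Theta]$ is Gaussian with covariance $\Gamma$. Use the linear readout $\mathbf w=(2\mathbf C)^{-1/2}\hat{\mathbf v}$, and guess if $\hat{\mathbf v}=0$. Its $SNR$ is $\hat{\mathbf v}\cdot\mathbf v/|\hat{\mathbf v}|$, with mean $\mathbb E|\hat{\mathbf v}|$. The Poincaré inequality bounds the variance of $|\hat{\mathbf v}|$ by the largest eigenvalue $\|\Gamma\|$. Thus

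$$\ll SNR\gg^2\ \ge\ |\mathbf m|^2+{\rm tr}\,\Gamma-\|\Gamma\|.\tag{B1}$$

Write $\mathbf v=\hat{\mathbf v}+\mathbf u$, with independent $\hat{\mathbf v}\sim\mathcal N(\mathbf m,\Lambda-D)$ and $\mathbf u\sim\mathcal N(0,D)$. Take $\Theta=\hat{\mathbf v}$. Its tuning information is $\frac12\ln(\det\Lambda/\det D)=I$, and its weights are Gaussian given $\mathbf g$. Equation (B1) gives Eq. (8), completing the proof of Theorem 1.

**Proof of Eq. (9).** Put $\delta=1-e^{-2I/N}$. The same construction with $D=(1-\delta)\Lambda$ has information $I$ and $\Gamma=\delta\Lambda$. Equation (B1) then gives the lower bound.

For the upper bound, let $I_k=\frac12\ln(\lambda_k/d_k)$ with $d_k$ as in Appendix A, so that $\sum_kI_k=I$. Using $\lambda_k\le\lambda$ and concavity,

$$\mathcal S^2-S_0^2=\sum_k\lambda_k(1-e^{-2I_k})\le N\lambda\delta\le2\lambda I.\tag{B2}$$

**Proof of Corollary 1.** Each weight vector in Eq. (10) is the output of $N$ Gaussian channels, with total input power $1/N$ and noise variance $\kappa^2N^{\gamma-1}$. Data processing and the capacity of parallel Gaussian channels [6] give

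$$I(\Theta;\mathbf g)\le\frac{MN}{2}\ln\Big(1+\frac1{\kappa^2N^{\gamma+1}}\Big)\le\frac{M}{2\kappa^2N^\gamma}.$$

The last expression and Eq. (B2) give Eq. (11). For $M=1$, the middle expression gives $N\delta\le1/(1/N+\kappa^2N^\gamma)$, which is Eq. (12). $\blacksquare$

## Appendix C: Feedforward network

**Step 1: propagating the readout backward.** Let $\mathbf e=\mathbf 1/\sqrt M$. Up to a positive factor, the decision neuron has weights $\mathbf b_0=\mathbf e+\kappa\mathbf z_0$. Each of the $L$ intermediate weight matrices has the form $\mathbf e\mathbf e^\top+\kappa\mathbf G/\sqrt M$, where $\mathbf G$ has independent standard Gaussian entries. Multiplying by their transposes in turn gives

$$\mathbf b_{l+1}=\alpha_l\mathbf e+\frac{\kappa|\mathbf b_l|}{\sqrt M}\mathbf z_{l+1},\qquad\alpha_l=\mathbf e\cdot\mathbf b_l,\tag{C1}$$

with independent standard Gaussian vectors $\mathbf z_l\in\mathbb R^M$. In particular, $\alpha_l$ is a martingale.

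Let $\hat{\mathbf w}$ be the unit vector along $\mathbf g-\bar g\mathbf 1$. The first-layer neurons have weights proportional to $\hat{\mathbf w}$ plus $\kappa$ times independent standard Gaussian vectors. Summing them with coefficients $\mathbf b_L$ shows that the network is equivalent to the linear readout

$$\mathbf w_{\rm eff}=\sqrt M\,\rho\,\hat{\mathbf w}+\kappa\mathbf z,\qquad\rho=\alpha_L/|\mathbf b_L|.\tag{C2}$$

Here $\mathbf z\in\mathbb R^N$ is standard Gaussian, and $\mathbf z$, $\rho$ and $\mathbf g$ are independent.

**Step 2: second moments.** Put $A_l=\mathbb E\alpha_l^2$ and $B_l=\mathbb E|\mathbf b_l|^2$. Then $A_0=1+\kappa^2$, $B_0=1+\kappa^2M$, and

$$A_{l+1}=A_l+\kappa^2B_l/M,\qquad B_{l+1}=A_l+\kappa^2B_l.$$

Since $A_l$ increases, $B_l\le\kappa^{2l}B_0+A_L/(1-\kappa^2)$ for $l\le L$. Substituting into the first recursion gives $A_L\le O(1)+O(L/M)A_L$, so $A_L=O(1)$. For $k\le l\le L$ it follows that

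$$B_l=O(\kappa^{2l}M+1),\qquad\mathbb E(\alpha_l-\alpha_k)^2=O(\kappa^{2k}+L/M),\tag{C3}$$

with constants depending only on $\kappa$.

**Step 3: the limit of $\rho$.** For fixed $k$, induction in Eq. (C1) gives $|\mathbf b_k|^2/M\to\kappa^{2k+2}$ in probability. Hence $\alpha_k$ converges in law to $\mathcal N(1,\sum_{j=0}^k\kappa^{2j+2})$. Letting $k\to\infty$ and using Eq. (C3), we find that $\alpha_L$ converges in law to

$$\alpha\sim\mathcal N\big(1,\ \kappa^2/(1-\kappa^2)\big),\qquad\Pr(\alpha<0)=p_\kappa.$$

Because $\kappa^L\le1/M$, Eq. (C3) bounds $\limsup_MB_{L-j}$ by a constant independent of $j$. For each fixed $j\ge1$, Eq. (C1) therefore gives $\alpha_{L-j}=\alpha_L+o_P(1)$ and

$$|\mathbf b_{L-j+1}|^2=\alpha_L^2+\kappa^2|\mathbf b_{L-j}|^2+o_P(1),$$

where $o_P(1)$ tends to zero in probability. Iterate this $k$ times, let $M\to\infty$, and then let $k\to\infty$. The result is $|\mathbf b_L|^2=\alpha_L^2/(1-\kappa^2)+o_P(1)$. Thus $\rho$ converges in law to ${\rm sign}(\alpha)\sqrt{1-\kappa^2}$.

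**Step 4: the $SNR$.** It suffices to consider subsequences on which $M/N\to\phi\in[0,1]$. Let $\chi=\mathbf 1\cdot\mathbf z/\sqrt N$, a standard Gaussian variable. Since $\hat{\mathbf w}\perp\mathbf 1$, Eq. (C2) gives

$$\frac{\mathbf w_{\rm eff}\cdot\mathbf g}{\sqrt{MN}}=\rho\sigma_g+o_P(1),$$

$$\frac{\mathbf w_{\rm eff}^\top\mathbf C\,\mathbf w_{\rm eff}}{aN}=(1-c)(\phi\rho^2+\kappa^2)+c\kappa^2\chi^2+o_P(1).$$

Hence $SNR/\sqrt M$ converges in law to

$$\frac{{\rm sign}(\alpha)\,\sigma_g}{\sqrt{2a\big[(1-c)\phi+\kappa^2(1-c+c\chi^2)/(1-\kappa^2)\big]}},$$

with $\alpha$ and $\chi$ independent. The network has tuning information at most $M/(2\kappa^2)$. By Eqs. (7) and (B2), $SNR/\sqrt M$ is bounded in $L^2$, so its mean converges too. Jensen's inequality in $\chi^2$ gives Eq. (14). $\blacksquare$

## Appendix D: Learning under drift

**Part (a).** Let $I_t=I(\Theta_t;\mathbf g_t)$ and $R_t=I(f_t;\mathbf g_t\mid\Theta_t)$. By data processing, $I(\Theta_{t+1};\mathbf g_t)\le I_t+R_t$.

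The entropy-power inequality [6] states that $e^{2h/N}$ is superadditive over sums of independent vectors, where $h$ is differential entropy. Apply it to Eq. (15) given $\Theta_{t+1}$. Averaging over $\Theta_{t+1}$, using the convexity of $x\mapsto\ln(e^x+{\rm const})$, gives

$$e^{-2I_{t+1}/N}\ge(1-\epsilon)\,e^{-2(I_t+R_t)/N}+\epsilon.\tag{D1}$$

With $\delta_t=1-e^{-2I_t/N}$ and $r=1-e^{-2R/N}$, this implies

$$\delta_{t+1}\le(1-\epsilon)\,[\,r+(1-r)\delta_t\,].\tag{D2}$$

The right side is an increasing contraction. Its fixed point satisfies $N\delta=1/(1/N+K)$, and Eq. (9) gives Eq. (16).

For attainment, start without information and let $\Theta_t$ be the Kalman estimate of $\mathbf g_t$. Its error covariance is $\sigma_g^2(1-\delta_t){\rm Id}$. Let $f_t$ be $\mathbf g_t$ plus isotropic Gaussian noise of variance $\sigma_g^2(1-\delta_t)/(e^{2R/N}-1)$. Then $R_t=R$, and Eq. (D2) is an equality. Equation (B1) with $\Gamma=\delta_t\Lambda$ gives $\ll SNR_t\gg^2\ge S_0^2+(N-2)\lambda\delta_t$.

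**Part (b).** Let $p_t$ be the averaged error probability on trial $t$, and let $H$ be the binary entropy. The order is independent of $(\Theta_t,\mathbf g_t)$. Given the order, the decision is determined by whether it was correct. Hence $R_t\le H(p_t)\le\ln2$.

By convexity of the exponential, Eq. (D1) implies $I_{t+1}\le(1-\epsilon)(I_t+R_t)$. Let bars denote averages over trials $0,\dots,T-1$. Summing and using the concavity of $H$ gives

$$\epsilon\bar I\le H(\bar p)+I_0/T.$$

Equations (7) and (B2) give $p_t\ge Q\big(\sqrt\lambda+\sqrt{S_0^2+2\lambda I_t}\big)$. This is a convex, decreasing function of $I_t$. Every limit point $p$ of $\bar p$ therefore satisfies

$$p\ge Q\Big(\sqrt\lambda+\sqrt{\mu_g^2/(2ac)+2\lambda H(p)/\epsilon}\Big).\tag{D3}$$

In particular, $p>0$.

Suppose that $p\le(1-\eta)\epsilon/\lambda$ along a sequence $\epsilon\to0$, for some fixed $0<\eta<1$. Then $p\to0$ and $2\lambda H(p)/\epsilon\le2(1-\eta)[\ln(1/p)+1]$. The right side of Eq. (D3) is then at least $p^{1-\eta+o(1)}$, which eventually exceeds $p$. This contradiction proves Eq. (17). Equation (D3) involves neither $N$ nor the rule, so the bound is uniform. $\blacksquare$

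**Learning from one labeled response.** If $\Theta_{t+1}=y_t\mathbf x_t$, the posterior mean of $\mathbf v_{t+1}$ has covariance $\Gamma=(1-\epsilon)\Lambda^2({\rm Id}+\Lambda)^{-1}$. Equation (B1) gives

$$\ll SNR\gg^2\ \ge\ (N-2)(1-\epsilon)\,\lambda^2/(1+\lambda).$$

## Appendix E: Untuned decoders

**Part (a).** Step 1 of Appendix A does not use the distribution of $\mathbf g$. The vector $\mathbf u=\mathbf v-\mathbf m$ is symmetric and independent of $\Theta$, so $\mathbb EF_\Theta(\mathbf u)=0$. Equation (A1) gives $\mathbb EF_\Theta(\mathbf v)\le|\mathbf m|=S_0$.

**Part (b).** A distribution is symmetric if and only if its characteristic function is real, so a suitable $\omega$ exists. The decoder is odd in $\mathbf x$, and we may take $y=1$. With $\tau^2=2a(1-c)$,

$$x_i-\bar x=g_i-\bar g+\tau(Z_i-\bar Z),$$

where the $Z_i$ are independent standard Gaussian variables. Let $U={\rm sign}(b)\sum_i\sin\omega(x_i-\bar x)$. Its mean over trials satisfies

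$$\frac{\langle U\rangle}{N}={\rm sign}(b)\,e^{-\omega^2\tau^2(1-1/N)/2}\,\frac1N\sum_i\sin\omega(g_i-\bar g)\ \longrightarrow\ |b|\,e^{-\omega^2\tau^2/2}$$

almost surely, by the law of large numbers.

As a function of $\mathbf Z$, $U$ has Lipschitz constant at most $\omega\tau\sqrt N$. Gaussian concentration [18] bounds the probability that a $k$-Lipschitz function falls at least $r$ below its mean by $e^{-r^2/2k^2}$. Once $\langle U\rangle>0$, this gives

$$P_{\rm err}\le\exp\Big(-\frac{\langle U\rangle^2}{2\omega^2\tau^2N}\Big).$$

Since $Q^{-1}(p)\sim\sqrt{2\ln(1/p)}$ as $p\to0$, almost surely

$$\liminf_{N\to\infty}\frac{SNR}{\sqrt N}\ge\frac{|b|\,e^{-\omega^2\tau^2/2}}{\omega\tau}.$$

Finally, Eq. (A1) gives $|SNR|\le|\mathbf v|$, and $\mathbb E|\mathbf v|^2=O(N)$. The sequence $SNR/\sqrt N$ is thus uniformly integrable, and Fatou's lemma gives Eq. (19). $\blacksquare$
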